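\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LSD}{{\rm LSD}}
\newcommand{\ep}{\varepsilon}

\title{The Logarithmic Super Divergence in Large Discrete Models:\\
An Entropy Barrier and Phase Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robustness of minimum divergence estimators, such as those based on the
logarithmic super divergence (LSD), is usually established for a fixed model
and a growing sample size $n$. We ask how large $n$ must be when there are many
cells. Consider any divergence that is invariant under relabeling of the cells,
and a true density with a widely spread logarithm on $\exp\{o(\sqrt n)\}$ cells.
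We construct a two-element model in which, with probability at least $1/2-o(1)$,
the finite sample breakdown point (ties counting as breakdown) is at most
$\kappa/(1+\kappa)+o(1)$. Here $\kappa$ is the probability of the cells with
expected count at least one. The logarithmic power divergences with
$-1<\gamma<0$ attain this bound. For an explicit pair of product distributions
the bound holds for all such divergences at once, with probability tending to
one. The best breakdown point then rises from $0$ to $1/2$ only when $\log n$
reaches the entropy, although a majority vote has breakdown point $1/2$
throughout. For the LSD with positive exponents we also obtain finite sample
bounds in all log-linear models, and the phase diagram of the estimator in the
independence model with identical non-uniform margins. Unlike the classical
limit law, this diagram depends on $\gamma$.
\end{abstract}

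\section{Introduction}

Density-based minimum divergence methods are especially attractive in discrete
models, where the model can be compared directly with the relative frequencies.
Following Beran (1977), Simpson (1987) and Lindsay (1994) showed that such
methods can combine full efficiency with a high breakdown point. Donoho and Liu
(1988) showed that the robustness of minimum distance functionals requires
essentially nothing of the model. Much later work has searched for better
procedures in ever larger families of divergences. Maji, Ghosh and Basu
(2014a,b) introduced the logarithmic super divergence (LSD), with parameters
$\beta$ and $\gamma$. They derived its asymptotic distribution in discrete models
and a breakdown point of $1/2$ in location models. They also noted that $\gamma$
is absent from the limit law at the model, although it strongly affects the
estimates. Recently Roy et al.~(2026) have studied the optimal trade-off between
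variance and breakdown in a family which contains the LSD.

In these results the model is fixed and the sample size $n$ tends to infinity.
A table with a few dozen variables, however, has many more cells than
observations. How many observations are needed before the promised robustness
appears, and could a better divergence make do with fewer?

We study this question for all \emph{symmetric} divergences, meaning those which
do not depend on how the cells are labeled. No other property is assumed.
Let $\kappa$ be the true probability of the cells with expected count at least
one. Suppose that the logarithm of the true density is widely spread, as is
typical with many variables, and that there are $\exp\{o(\sqrt n)\}$ cells.
We show that no symmetric divergence can guarantee a breakdown point above
$\kappa/(1+\kappa)$, even for choosing between the true density and one nearly
singular relabeling of it. The LSD with $\beta=0$ and $-1<\gamma<0$ does
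guarantee this value (Theorem \ref{th:general}). Here the outliers may depend on
the sample, and a tie counts as breakdown. The same holds for two explicit
distributions of $d$ independent binary variables when $n/d\to\infty$ (Theorem
\ref{th:pair}). For this pair every symmetric divergence needs about
$\exp(\text{entropy})$ observations to do what a majority vote does at any
sample size, so enlarging the family cannot help.

We then determine what the minimum LSD estimator does in ordinary log-linear
models, when both exponents of the LSD are positive. On clean data from a large
independence model it degenerates, converges to a wrong power of the true
density, or is consistent, according to the value of $(\log n)/d$. We find the
thresholds and the power (Theorems \ref{th:finite} and \ref{th:phase}).
Resistance to contamination again begins at the entropy, and only for $\beta=0$
(Theorem \ref{th:contam}).

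The harm done by empty cells is well known; see Harris and Basu (1994).
The closest lower bounds are those of Valiant (2011) and Valiant and Valiant
(2017), who use label-free summaries of a sample to show that the \emph{value}
of a distance cannot be estimated from sparse data. This does not answer our
question. Estimation needs only differences of divergences, and for the
likelihood disparity such a difference is just a sample mean. Our lower bound
starts from the mirroring argument that limits the breakdown point of
equivariant estimators to $1/2$ (Donoho and Huber, 1983). The new step is that
observations which are alone in their cells need not be mirrored. Procedures
that compare candidates in pairs, such as the $\rho$-estimators of Baraud,
Birg\'e and Sart (2017), are not subject to the bound. The phase diagram is of
the type found in the random energy model (Derrida, 1981). Related transitions
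occur in importance sampling (Chatterjee and Diaconis, 2018) and in kernel
density estimation (Biroli and M\'ezard, 2024).

Section \ref{sec:defn} contains the definitions. Section \ref{sec:break} treats
general symmetric divergences, and Section \ref{sec:lsd} treats the minimum LSD
estimator in log-linear models. Section \ref{sec:ex} gives an example and
Section \ref{sec:concl} concludes. One longer proof is in the Appendix.

\section{The Logarithmic Super Divergence and Symmetric Divergences}
\label{sec:defn}

Let $\X$ be a finite set of cells. By a density we mean a probability vector on
$\X$, and we write $f(E)=\sum_{x\in E}f(x)$. A sample of $n$ independent
observations has counts $N(x)$ and relative frequencies $r_n=N/n$. The LSD is
\begin{equation}
\LSD_{\beta,\gamma}(g,f)=\frac1A\log\sum f^{1+\beta}
-\frac{1+\beta}{AB}\log\sum f^Bg^A+\frac1B\log\sum g^{1+\beta},
\end{equation}
where $A=1+\gamma(1-\beta)$ and $B=\beta-\gamma(1-\beta)$. Throughout, $\beta$
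and $\gamma$ are fixed and
\[
\beta\ge0,\qquad A>0,\qquad B>0 .
\]
In this range empty cells are allowed and improbable cells are downweighted.
For $\beta=0$ it consists of the logarithmic power divergences with
$-1<\gamma<0$, and $\gamma=-1/2$ gives the minimum Hellinger distance estimator.
For $\gamma=0$ we get the logarithmic density power divergence (LDPD) of Jones
et al.~(2001).

Put $\alpha=A/(1+\beta)$ and $\rho=B/(1+\beta)=1-\alpha$. Write
$g^{[t]}=g^t/\sum g^t$ for the normalized $t$-th power of $g$, and
$\langle g,h\rangle=\sum g^\alpha h^\rho$. By H\"older's inequality
$\langle g,h\rangle\le1$, with equality only for $g=h$. Direct substitution
gives the familiar relation with the R\'enyi divergence,
\begin{equation}\label{eq:aff}
\LSD_{\beta,\gamma}(g,f)=-\frac{1+\beta}{AB}
\log\big\langle g^{[1+\beta]},f^{[1+\beta]}\big\rangle .
\end{equation}
In particular the LSD is additive over independent components. A density
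$\hat f$ minimizes $\LSD_{\beta,\gamma}(r_n,f)$ over a model exactly when
$\hat h=\hat f^{[1+\beta]}$ maximizes
\begin{equation}\label{eq:S}
S(h)=\sum_xN(x)^Ah(x)^\rho
\end{equation}
over the corresponding densities $h=f^{[1+\beta]}$.

\subsection{Symmetric Divergences and Their Breakdown Points}

A \emph{symmetric divergence} is any extended real function $D(N,f)$ of a vector
of counts and a density such that
\[
D(N\circ\sigma,f\circ\sigma)=D(N,f)
\quad\text{for every permutation $\sigma$ of $\X$.}
\]
It may depend on $\X$ and on the sample size. Every function of sums of the form
$\sum_x\phi(N(x),f(x))$ is symmetric. This covers the disparities, the density
power and $S$-divergences, the LSD, the family of Roy et al.~(2026), and their
versions with empty cell penalties. It does not cover criteria that use a
geometry on $\X$, as kernel smoothing does.

Consider a model $\{f,f'\}$, specified before the data are drawn, and a sample
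from $f$. As in Donoho and Huber (1983), the \emph{breakdown point} $\ep^*(D)$ is
the least value of $k/(n+k)$ for which some $k$ added observations produce
counts $N'$ with
\[
D(N',f')\le D(N',f).
\]
It is $1$ if there is no such $k$. Ties must count as breakdown, since otherwise
the constant divergence with a suitable tie-breaking rule would reproduce any
procedure.

We call $f'=f\circ\sigma$ a \emph{relabeling} of $f$, and
$\omega(f,f')=\sum\min(f,f')$ the \emph{overlap}. If the overlap tends to zero,
all but $o_P(n)$ of the observations fall in $\{f>f'\}$. The majority vote, which
selects $f$ when most observations lie in this set, then has breakdown point
$1/2-o_P(1)$, however small $n$ is compared with $|\X|$.

\section{Breakdown Properties of Symmetric Divergences}
\label{sec:break}

In this section $n\to\infty$, and $\X$, the positive density $f$ and the
divergence $D$ may all depend on $n$. With $X\sim f$, define
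\[
\kappa=P\{nf(X)\ge1\}.
\]
We shall refer to the following assumptions.
\begin{enumerate}
\item For every fixed $a>0$, $\sup_tP\{|\log f(X)-t|\le a\}\to0$.
\item $\log|\X|=o(\sqrt n)$.
\item The density $f$ takes $o(n)$ distinct values.
\end{enumerate}
Assumption 1 holds whenever $\log f(X)$ obeys a central limit theorem with
diverging variance. Under it, $\kappa$ differs by $o(1)$ from the expected
probability of the occupied cells, the sample coverage of Good (1953).
Assumptions 2 and 3 are alternatives to each other.

\subsection{General Densities}

Let $\pi$ be a permutation of $\X$ which is its own inverse, and let
$f'=f\circ\pi$. Adding the mirror image under $\pi$ of every observation ties $f$
with $f'$, at the cost of $n$ outliers. The following structure reduces this
cost. A \emph{ladder} of length $L$ is a sequence $E_0,\dots,E_L$ of sets of
cells, together with a \emph{weight} $w>0$. Its \emph{rungs} are the sets
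$\pi E_{i-1}\cup E_i$, $0\le i\le L$, where $E_{-1}=E_L$.

\begin{lemma}\label{lem:ladder}
Suppose that for each $n$ we have a family of ladders with a common bounded
length $L\ge1$ and total weight $W$. Suppose that the sets $E_i$ and $\pi E_i$ of
all the ladders are pairwise disjoint and that, uniformly over the family,
\begin{enumerate}[(i)]
\item $nw\to\infty$, $f(E_i)=(1+o(1))w$ for $i<L$, and $|E_L|\ge nw$;
\item $nf(x)=o(1)$ for the cells $x$ of the rungs.
\end{enumerate}
Then one can add $k$ observations to a sample from $f$, where
\[
k/n\le1-(L-1)W+o_P(1),
\]
so that the new counts satisfy $N'\circ\pi=N'\circ\tau$ for a permutation $\tau$
which maps each rung onto itself and fixes all other cells. If $f$ is constant
on each rung, then $D(N',f\circ\pi)=D(N',f)$ for every symmetric divergence $D$.
\end{lemma}

\begin{proof}
Fix a ladder. For $i<L$, call $x\in E_i$ usable if $N(x)=1$ and $N(\pi x)=0$.
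By (i), the number of observations in $E_i$ differs from $nw$ by $o(nw)$ in
mean. Given that an observation falls at $x\in E_i$, the probability that
another one falls at $x$ or $\pi x$ is at most $nf(x)+nf(\pi x)=o(1)$. Hence the
number of usable cells of $E_i$ also differs from $nw$ by $o(nw)$ in mean.
Next fix $\lceil nw\rceil$ cells of $E_L$, and call such a cell $x$ usable if
$N(x)=N(\pi x)=0$. By (ii) the expected number of them that are not usable is
$o(nw)$. Let $v$ be the smallest of the $L+1$ numbers of usable cells. Then
$E|v-nw|=o(nw)$. Since $W\le1+o(1)$, summing over the ladders gives
$\sum v=nW+o_P(n)$.

In each ladder mark $v$ usable cells of every $E_i$, $0\le i\le L$. Put $N'=1$ on
the marked cells, $N'=0$ on their mirror images, and $N'=\max(N,N\circ\pi)$
elsewhere. This adds $v$ observations in each $E_L$, and at most one for each of
the $n-L\sum v$ observations outside the marked cells. The bound on $k$ follows.

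The vector $N'\circ\pi$ is $0$ on the marked cells, $1$ on their images, and equal
to $N'$ elsewhere. Each rung contains $v$ marked cells and $v$ images. Let $\tau$
exchange these two sets within each rung. Then $N'\circ\pi=N'\circ\tau$. If $f$ is
constant on the rungs, then $f\circ\tau=f$, and so
\[
D(N',f\circ\pi)=D(N'\circ\pi,f)=D(N'\circ\tau,f\circ\tau)=D(N',f).\qedhere
\]
\end{proof}

Thus one outlier can offset $L$ isolated observations. The next lemma shows that
the observations in well filled cells cannot be offset so cheaply.

\begin{lemma}\label{lem:lpd}
Suppose that Assumption 1 holds, and let $f'$ be any relabeling of $f$ with
$\omega(f,f')\to0$. For $-1<\gamma<0$,
\[
\ep^*(\LSD_{0,\gamma})\ge\frac{\kappa}{1+\kappa}-o_P(1).
\]
\end{lemma}

\begin{proof}
Here $A+B=1$. By Assumption 1 we can let $\Lambda\to\infty$ so slowly that both
$P\{nf(X)\ge\Lambda\}$ and $P\{nf(X)\ge1/\Lambda\}$ equal $\kappa+o(1)$. For a cell
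with $nf\ge\Lambda$ we have
$E|(N/nf)^A-1|\le E|N/nf-1|\le\Lambda^{-1/2}$. Therefore, for all $N'\ge N$,
\begin{equation}\label{eq:low}
\sum N'^Af^B\ge\sum N^Af^B\ge n^A\{\kappa-o_P(1)\}.
\end{equation}
By Jensen's inequality, and H\"older's inequality on $\{f\le f'\}$ and on its
complement,
\[
E\sum N^Af'^B\le n^A\sum f^Af'^B\le n^A(\omega^A+\omega^B)=o(n^A).
\]
Let $Y=N'-N$ consist of $tn$ observations, $t\le1$. The cells with
$nf'\ge1/\Lambda$ have $f'$-probability $\kappa+o(1)$. We use H\"older's inequality
on these cells and $Y^A\le Y$ on the others, and obtain
\[
n^{-A}\sum Y^Af'^B\le t^A\{\kappa+o(1)\}^B+\Lambda^{-B}\le At+B\kappa+o(1).
\]
As $N'^A\le N^A+Y^A$, it follows that
$\sum N'^Af'^B\le n^A\{At+B\kappa+o_P(1)\}$ uniformly in $Y$. By (\ref{eq:S}) and
(\ref{eq:low}), breakdown requires $t\ge\kappa-o_P(1)$.
\end{proof}

We can now state the main result of the paper.

\begin{theorem}\label{th:general}
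Suppose that Assumption 1 holds.
\begin{enumerate}[(a)]
\item Under Assumption 2, for every sequence of symmetric divergences $D$ there
are nonrandom relabelings $f'$ of $f$ with $\omega(f,f')\to0$ such that, for every
$\delta>0$,
\[
\liminf_{n\to\infty}P\Big\{\ep^*(D)\le\frac{\kappa}{1+\kappa}+\delta\Big\}\ge\frac12 .
\]
\item Under Assumption 3, there are nonrandom relabelings $f'$ of $f$ with
$\omega(f,f')\to0$ such that
\[
\sup_D\ep^*(D)=\frac{\kappa}{1+\kappa}+o_P(1),
\]
the supremum being over all symmetric divergences.
\item In the models of (a) and (b), every $\LSD_{0,\gamma}$ with $-1<\gamma<0$ has
breakdown point at least $\kappa/(1+\kappa)-o_P(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (c) and the lower bound in (b) follow from Lemma \ref{lem:lpd}. The upper
bounds require a construction of $f'$, which is given in the Appendix.
\end{proof}

\subsection{Independent Binary Variables}

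The density $f'$ of Theorem \ref{th:general} is made for the purpose. We now show
that the same barrier occurs within the independence model. Let $\X=\{0,1\}^d$
with $d$ even, fix $\theta>0$, and take integers $M$ with $M/d^{1/4}\to\infty$ and
$M/d^{1/2}\to0$. Under $f$ the variables are independent, with log odds
$\theta(1+1/M)$ in the first half and $\theta$ in the second half. Let $\pi$
exchange the two halves, and let $f'=f\circ\pi$. Denote by $H$ and $V$ the mean and
variance of $-\log f(X)$. Thus $H$ is the entropy of $f$, and both are of order $d$.

\begin{theorem}\label{th:pair}
Let $d\to\infty$ and $n/d\to\infty$. Then $\omega(f,f')\to0$, and
\[
\sup_D\ep^*(D)=\frac{\Phi(z)}{1+\Phi(z)}+o_P(1),\qquad z=\frac{\log n-H}{\sqrt V},
\]
where $\Phi$ is the standard normal distribution function and $D$ ranges over all
symmetric divergences. The same formula holds for $\ep^*(\LSD_{0,\gamma})$ when
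$-1<\gamma<0$.
\end{theorem}

\begin{proof}
Let $a$ and $b$ be the numbers of ones in the two halves. We call the set of cells
with a given value of $(a,b)$ a block, and write $P(a,b)$ for its probability
under $f$. On this block
\[
\log f=\frac\theta M\,\ell(a,b)+\text{constant},\qquad\ell(a,b)=(M+1)a+Mb .
\]
The difference $\Delta=Ea-Eb$ is of exact order $d/M$, so
$\Delta/\sqrt d\to\infty$. Hence the event $\{a>b\}$ has probability tending to $1$
under $f$ and to $0$ under $f'$, and the overlap tends to zero. The central limit
theorem gives Assumption 1 and $\kappa=\Phi(z)+o(1)$. In view of Lemma
\ref{lem:lpd}, only the upper bound remains.

Let $j$ be the integer nearest to $\Delta/M$. It is of order $d/M^2$, so
$j\to\infty$ and $j=o(\sqrt d)$. Define a bijection of $\mathbb{Z}^2$ by
\[
T(a,b)=\big(b+jM,\;a-j(M+1)\big).
\]
Direct calculation gives
\begin{equation}\label{eq:T}
\ell(T(a,b))=\ell(b,a),\qquad T^2(a,b)=(a-j,b-j).
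\end{equation}
In the centered coordinates $(a-Ea,b-Eb)$, the map $T$ is the exchange of the two
coordinates followed by a shift of size $O(M+j)=o(\sqrt d)$.

Fix an odd integer $L=2m+1\ge3$ and a number $U>1$. By (\ref{eq:T}) every orbit of
$T$ is doubly infinite. Cut each orbit into consecutive segments of $L$ points.
Retain a segment if its first point $(a,b)$ is within $U\sqrt d$ of the mean in
each coordinate and $\log(nf)\le-\sqrt d/U$ on its block. From a retained segment
form a ladder of weight $w=P(a,b)$. For $i<L$ let $E_i$ be the block $T^i(a,b)$,
and let $E_L$ be the block
\[
(a^*,b^*)=\big(b-mj(M+1),\;a+mjM\big).
\]
We verify the conditions of Lemma \ref{lem:ladder}.

\emph{Constancy on the rungs.} For the rungs with $1\le i<L$ this is the first
identity of (\ref{eq:T}). The set $\pi E_{L-1}$ is the block $(b-mj,a-mj)$, on which
$\ell$ equals $\ell(b,a)-mj(2M+1)=\ell(a^*,b^*)$. Finally
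$\ell(b^*,a^*)=\ell(a,b)$, which covers the rung $\pi E_L\cup E_0$.

\emph{Disjointness.} The difference of the two coordinates, divided by $\Delta$,
tends uniformly to $1$ on the $E_i$ with $i<L$, and to $-1$ on their images. It
tends to $-L$ on $E_L$ and to $L$ on $\pi E_L$. Distinct segments are disjoint,
and $(a,b)\mapsto(a^*,b^*)$ is injective. So all the sets are disjoint for large
$d$.

\emph{Condition (ii).} On every rung $\ell$ differs from $\ell(a,b)$ by
$O(\Delta)$. Thus $\log f$ changes by $O(j)=o(\sqrt d)$ along a ladder, and
\begin{equation}\label{eq:sparse}
nf\le\exp\{-\sqrt d/U+o(\sqrt d)\}\quad\text{on all rungs.}
\end{equation}

\emph{Condition (i).} The variances of $a$ and $b$ have ratio tending to one. By
the local limit theorem for the binomial distribution, $w$ is of exact order $1/d$
and $f(E_i)=(1+o(1))w$ for $i<L$, uniformly. In particular $nw\to\infty$. The point
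$(a^*,b^*)$ is within $O(\Delta)=o(d)$ of the mean, so Stirling's formula gives
\[
P(a^*,b^*)\ge\exp\{-O(\Delta^2/d+\log d)\}=\exp\{-o(\sqrt d)\}.
\]
Together with (\ref{eq:sparse}) this yields $|E_L|\ge n$ for large $d$.

For large $d$, the retained segments contain every block which is within
$(U-1)\sqrt d$ of the mean and has $\log(nf)\le-2\sqrt d/U$. By the central limit
theorem, $LW\ge1-\kappa-\delta_U-o(1)$, where $\delta_U\to0$ as $U\to\infty$. Lemma
\ref{lem:ladder} therefore ties $f$ and $f'$ in every symmetric divergence with
\[
k/n\le\kappa+\delta_U+1/L+o_P(1).
\]
Since $L$ and $U$ are arbitrary, the proof is complete.
\end{proof}

In particular, if $n/d\to\infty$ and $\log n\le(1-\delta)H$ for a fixed $\delta>0$,
then $o_P(n)$ outliers make the data exactly equidistant from $f$ and $f'$ in all
symmetric divergences at once. Choosing the tuning parameters from the data does
not help, because every choice gives a tie.

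\section{Asymptotic Properties of the Minimum LSD Estimators in Large
Log-Linear Models}
\label{sec:lsd}

Let $|\X|\ge3$, and let $\mathcal{W}$ be a linear space of functions on $\X$ which
has dimension $p+1$ and contains the constants. The model $\F$ is the closure of
the set of densities whose logarithms lie in $\mathcal{W}$. It is compact, and
$f\mapsto f^{[t]}$ maps it onto itself for each $t>0$. In this section the sample
comes from a positive density $g\in\F$, $\hat f$ is any global minimizer of
$\LSD_{\beta,\gamma}(r_n,f)$ over $\F$, and $\hat h=\hat f^{[1+\beta]}$. The letter $C$
denotes constants that depend only on $\beta$ and $\gamma$ and may change from line
to line.

\subsection{A Finite Sample Result}

Put $\lambda(x)=ng(x)$ and $K=(p+1)(\log|\X|)^{1+A}$. Define
$\varphi(\lambda)=\lambda$ for $\lambda\le1$ and $\varphi(\lambda)=\lambda^A$ for
$\lambda>1$, and let
\[
\bar S(h)=\sum_x\varphi(\lambda(x))\,h(x)^\rho .
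\]

\begin{lemma}\label{lem:unif}
With probability at least $1-C/|\X|$, simultaneously for all $h\in\F$,
\[
C^{-1}\bar S(h)-CK\max_xh(x)^\rho\le S(h)\le C\bar S(h)+CK\max_xh(x)^\rho .
\]
\end{lemma}

\begin{proof}
Call a cell heavy if $\lambda\ge16\log|\X|$, and light otherwise. Let
$T=96\log|\X|$. By the Chernoff bounds, with probability at least $1-C/|\X|$ we have
$\lambda/2\le N\le2\lambda$ on all heavy cells and $N\le T$ on all light cells. On
this event the heavy cells contribute to $S$ and $\bar S$ amounts which agree up to
a constant factor. On the light cells we may replace $N^A$ by $Y=\min(N,T)^A$.

For a light cell, $EY$ and $\varphi(\lambda)$ agree up to a constant factor. The
upper bound follows from $EN^A\le\min(\lambda,\lambda^A)$ for $A\le1$, and from the
binomial moment bound $EN^A\le C(\lambda+\lambda^A)$ for $A>1$. The lower bound
follows from the Paley--Zygmund inequality
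$P(N>\lambda/2)\ge\lambda/\{4(1+\lambda)\}$, since $Y\ge\max(1,\lambda/2)^A$ on this
event.

Increasing functions of the individual multinomial counts are negatively
associated, so their sums obey the Chernoff bounds for independent variables
(Dubhashi and Ranjan, 1998). Hence the sum $Y(E)$ over the light cells of a fixed
set $E$ satisfies
\begin{equation}\label{eq:chern}
\tfrac12EY(E)-T^Au\le Y(E)\le2EY(E)+T^Au
\end{equation}
with probability at least $1-2e^{-u}$. For positive $h\in\F$ and $t>0$, the set
$\{h^\rho>t\}$ is the positivity set of a function in $\mathcal{W}$. These sets form a
class of Vapnik--Chervonenkis dimension at most $p+1$, so by Sauer's lemma there
are at most $(|\X|+1)^{p+1}$ of them. With $u=(p+2)\log(|\X|+1)$, inequality
(\ref{eq:chern}) holds for all of them with probability at least $1-2/|\X|$.
Integrating it over $0<t<\max h^\rho$ proves the lemma for positive $h$. The other
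$h\in\F$ follow by continuity.
\end{proof}

For $s>0$ define
\[
Z(s)=n^s\Big(\sum_xg(x)^{s/\alpha}\Big)^\alpha,\qquad\text{so that}\qquad
\sum_x\lambda(x)^sh(x)^\rho=Z(s)\,\big\langle g^{[s/\alpha]},h\big\rangle .
\]
If $A<1$, let $s_n$ minimize $Z$ on $[A,1]$, and let $\sigma_n$ be the standard
deviation of $\log g(X)$ under $g^{[s_n/\alpha]}$. If $A\ge1$, let $s_n$ maximize $Z$
on $\{1,A\}$, and put $\sigma_n=0$. Write $Z_n=Z(s_n)$. Finally let
$Z_n'=\min\{Z(1),Z(A)\}$ if $A>1$, and $Z_n'=0$ otherwise.

\begin{theorem}\label{th:finite}
There is a constant $C=C(\beta,\gamma)$ such that, with probability at least
$1-C/|\X|$, the following hold.
\begin{enumerate}[(a)]
\item If $Z_n\ge Ce^{\sigma_n}(K+Z_n')$, then
$\LSD_{\beta,\gamma}\big(g^{[s_n/A]},\hat f\big)\le C(1+\sigma_n)$.
\item If $Z_n\le1/C$ and $\F$ contains all point masses, then
$\max_x\hat h(x)\ge(CK)^{-1/\rho}$.
\end{enumerate}
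\end{theorem}

\begin{proof}
Write $s=s_n$ and $h_*=g^{[s/\alpha]}\in\F$. For $A\le1$ we have
$\varphi(\lambda)=\min(\lambda,\lambda^A)\le\lambda^s$. For $A>1$ we have
$\varphi(\lambda)=\max(\lambda,\lambda^A)\le\lambda+\lambda^A$. In both cases
\begin{equation}\label{eq:up}
\bar S(h)\le Z_n\langle h_*,h\rangle+Z_n'\le2Z_n\quad\text{for all }h .
\end{equation}

We claim that $\bar S(h_*)\ge Z_ne^{-\sigma_n}$. With $E_*$ denoting expectation under
$h_*$, we have $\bar S(h_*)=Z_nE_*\{\varphi(\lambda)/\lambda^s\}$. This proves the claim
for $A\ge1$. For $A<1$ put $y=\log\lambda$, so that
\[
\log\{\varphi(\lambda)/\lambda^s\}=\min\{(1-s)y,\,(A-s)y\}.
\]
The derivative of $\log Z$ at $s$ is $E_*y$. By the choice of $s$, it is zero if
$A<s<1$, nonnegative if $s=A$, and nonpositive if $s=1$. In each case the last
minimum is at least $-|y-E_*y|$, and Jensen's inequality proves the claim.

Now work on the event of Lemma \ref{lem:unif}. Since $S(\hat h)\ge S(h_*)$, the claim
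and (\ref{eq:up}) give
\[
Z_ne^{-\sigma_n}\le C\{Z_n\langle h_*,\hat h\rangle+Z_n'+K\}.
\]
Under the condition of (a), with a large enough constant, it follows that
$\langle h_*,\hat h\rangle\ge e^{-\sigma_n}/C$. As $h_*=(g^{[s/A]})^{[1+\beta]}$, part
(a) follows from (\ref{eq:aff}). For (b), the point mass at an observed cell has
$S\ge1$. Hence $1\le S(\hat h)\le CZ_n+CK\max\hat h^\rho$.
\end{proof}

Thus in case (a) the estimator aims at $s_n/A$ times the true log-linear parameter.
The factor depends on the true density only through its power sums, and not at
all on the structure of the model.

\subsection{The Independence Model}

Let $\F$ consist of all product densities $f_1\otimes\cdots\otimes f_d$ for $d$
variables with a fixed finite set of levels. Let every margin of $g$ be the same
fixed, positive, non-uniform density $g_0$. We let $d\to\infty$ with
\[
(\log n)/d\to R\in(0,\infty).
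\]
We say that the estimator \emph{converges to} a density $q$ on the levels if
$d^{-1}\sum_j\|\hat f_j-q\|_1\to0$ in probability. We say that it \emph{collapses}
if $d^{-1}\sum_j(1-\max\hat f_j)\to0$ in probability. The maximum likelihood
estimator converges to $g_0$ for every $R>0$. Define
\[
\psi(t)=\log\sum g_0^t,\qquad u(t)=-\psi(t)/t,\qquad v(t)=-\psi'(t).
\]
On $(0,\infty)$, $u$ is strictly increasing and $v$ is strictly decreasing, and both
tend to $-\log\max g_0$. Also $u(1)=0$, and $v(1)=H_0$ is the entropy of $g_0$. Put
\[
R_0=u(1/\alpha),\qquad
R_1=\begin{cases}
v(1+\beta),&A<1,\\
R_0,&A=1,\\
\{Au(1+\beta)-u(1/\alpha)\}/(A-1),&A>1.
\end{cases}
\]
These monotonicity properties show that $0<R_0<R_1$ when $A\ne1$.

\begin{theorem}\label{th:phase}
In this setting the minimum LSD estimator collapses if $R<R_0$, and converges to
$g_0$ if $R>R_1$. If $R_0<R<R_1$, it converges to $g_0^{[c]}$ with $c\ne1$, where
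\begin{enumerate}[(a)]
\item $c=1/A$ if $A>1$, or if $A<1$ and $R\le v(1/\alpha)$;
\item $c\in(1,1/A)$ solves $v((1+\beta)c)=R$ if $A<1$ and $R>v(1/\alpha)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $d^{-1}\log Z(s)\to\zeta(s)=sR+\alpha\psi(s/\alpha)$, uniformly for bounded $s$.
The function $\zeta$ is strictly convex, and
\[
\zeta(1)=R-R_0,\qquad\zeta(A)=A\{R-u(1+\beta)\},\qquad\zeta'(s)=R-v(s/\alpha).
\]
Moreover $K$ grows polynomially in $d$, and $\sigma_n=O(\sqrt d)$.

Let $A<1$. The minimizer $s_*$ of $\zeta$ on $[A,1]$ is $1$ for $R\le v(1/\alpha)$ and
$A$ for $R\ge v(1+\beta)$. In between it solves $v(s_*/\alpha)=R$. Since every value
of $v$ exceeds every value of $u$, the number
$\zeta(s_*)=s_*\{R-u(s_*/\alpha)\}$ has the sign of $R-R_0$. For $A=1$ the same is
true with $s_*=1$. For $A>1$, the difference $\zeta(A)-\zeta(1)$ has the sign of
$R-R_1$. So the maximizer is $s_*=1$ for $R<R_1$ and $s_*=A$ for $R>R_1$, and
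$Z_n'/Z_n\to0$. Again $\zeta(s_*)$ has the sign of $R-R_0$. In all cases
$s_n\to s_*$.

If $R>R_0$, Theorem \ref{th:finite}(a) and additivity give, with probability tending
to one,
\[
\frac1d\sum_{j=1}^d\LSD_{\beta,\gamma}\big(g_0^{[s_n/A]},\hat f_j\big)=O(d^{-1/2}).
\]
On a fixed set of levels the LSD is continuous and vanishes only on the diagonal.
By compactness the estimator converges to $g_0^{[s_*/A]}$, which is the stated limit.
If $R<R_0$, Theorem \ref{th:finite}(b) gives
$\sum_j(1-\max\hat h_j)\le-\log\max\hat h=O(\log d)$. Since a power of a density is
close to a point mass only when the density is, the estimator collapses.
\end{proof}

For $\beta<1$, the sign of $\gamma$ is that of $A-1$, and it determines the nature of
the transition at $R_1$. The limit reaches $g_0$ continuously when $\gamma<0$ and
jumps to it when $\gamma>0$. The factor $1/A$ has a simple source. If all
observations are distinct, (\ref{eq:S}) depends on the tuning parameters only
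through $\rho$, and $\hat f^{[A]}$ is exactly the minimum LDPD estimator with
parameter $B/A$. In sparse data, therefore, $\gamma$ determines the downweighting of
outliers on the same footing as $\beta$.

We finally add contamination.

\begin{theorem}\label{th:contam}
In the setting of Theorem \ref{th:phase}, the following hold with probability
tending to one.
\begin{enumerate}[(a)]
\item Let $\beta>0$, or let $\beta=0$ and $R<H_0$. There is a fixed $\eta>0$ such that,
for every cell $x$, adding $\lceil ne^{-\eta d}\rceil$ copies of $x$ makes
$\hat h(x)\ge1/C$. In particular the estimator collapses.
\item Let $\beta=0$ and $R>H_0$, and fix $\ep<1/2$. Then $\LSD_{0,\gamma}(g,\hat f)$ is
bounded by a constant depending only on $\ep$ and $\gamma$, for all additions that
form at most a fraction $\ep$ of the enlarged sample.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We first check that $\lim d^{-1}\log Z_n<AR$. If $\beta>0$, then $\zeta(A)<AR$, and
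for $A>1$ also $\zeta(1)<R<AR$. If $\beta=0$, then $A<1$, $\zeta(A)=AR$ and
$\zeta'(A)=R-H_0<0$. Hence for small $\eta>0$ the number $k=\lceil ne^{-\eta d}\rceil$
satisfies $Z_n+K=o(k^A)$. By Lemma \ref{lem:unif} and (\ref{eq:up}), the clean sample
has $\sup_hS(h)=o(k^A)$. After the addition the objective is at most
$2^A\{S(h)+k^Ah(x)^\rho\}$, while it is at least $k^A$ for the point mass at $x$. So
$\hat h(x)^\rho\ge2^{-A}-o(1)$.

(b) Since $R>H_0$, we have $ng(X)\to\infty$ in probability. Thus
\[
E\|r_n-g\|_1\le\sum g\min\{2,(ng)^{-1/2}\}\to0 .
\]
By H\"older's inequality $|\langle r_n,f\rangle-\langle g,f\rangle|\le\|r_n-g\|_1^A$ for
all $f$. The rest is the argument of Simpson (1987). If
$r=(1-\ep')r_n+\ep'q$ with $\ep'\le\ep$, then
\[
(1-\ep')^A\langle r_n,g\rangle\le\langle r,g\rangle\le\langle r,\hat f\rangle
\le(1-\ep')^A\langle r_n,\hat f\rangle+\ep'^A .
\]
Hence $\langle g,\hat f\rangle\ge1-\{\ep/(1-\ep)\}^A-o_P(1)$, and (\ref{eq:aff})
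completes the proof.
\end{proof}

\section{An Example with Binary Variables}
\label{sec:ex}

Let each variable have success probability $0.2$, so that $H_0=0.500$. Table
\ref{tab} evaluates the formulas of Theorem \ref{th:phase}. The minimum Hellinger
distance estimator, in the first row, collapses for $R<0.193$. It estimates the
success probability as $1/17$ for $0.193<R\le0.305$. Its limit then increases
linearly in $R$ and reaches the true value at $R=0.500$.

The last three rows have the same $\beta$, and hence the same limit law for fixed
$d$. Here one underestimates over a wide range of sample sizes, one overestimates,
and one has no biased phase. None of the three withstands contamination at any
rate $R$, by Theorem \ref{th:contam}.

\begin{table}[ht]
\centering
\caption{Thresholds and limits of the minimum LSD estimator when the true success
probability is $0.2$}
\label{tab}
\vspace{2mm}
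\begin{tabular}{c c c c c c}\hline
$\beta$&$\gamma$&$A$&$R_0$&Limit just above $R_0$&$R_1$\\ \hline
$0$&$-1/2$&$1/2$&0.193&0.059&0.500\\
$0$&$-2/3$&$1/3$&0.218&0.015&0.500\\
$1/2$&$-1/2$&$3/4$&0.193&0.136&0.377\\
$1/2$&$0$&$1$&0.145&0.200&0.145\\
$1/2$&$1/2$&$5/4$&0.079&0.248&0.409\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:concl}

For densities with a widely spread logarithm, the protection that a symmetric
divergence can guarantee against a nearly singular relabeling is determined by the
sample coverage. The logarithmic power divergences already achieve it. With many
variables this means exponentially many observations, and any improvement valid
for all models must use something other than a symmetric divergence, such as the
structure of the cells or pairwise comparison of candidates.

Our bound for arbitrary divergences concerns two-element models and outliers chosen
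after the sample is seen. For smooth models we have treated only the LSD with $A>0$
and $B>0$, and we have not described the critical rates $R_0$ and $R_1$ themselves.

\end{document}
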